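# How Often Can Satisficing Beat the Lai–Robbins Bound?

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm Sat-UCB of Michel, Hajiabolhassan and Ortner has bounded regret whenever exactly one arm exceeds its satisfaction level. We determine how common such instances can be for an arbitrary algorithm. For $K$ Gaussian arms with means drawn i.i.d. from an atomless distribution, the fraction of instances with expected regret $o(\log T)$ is at most $(1-1/K)^{K-1}$, which tends to $1/e$. We also find the exact trade-off with the fraction of instances on which the regret is nearly linear. Sat-UCB with a fixed level attains the whole trade-off curve.

Adapting the level does help when the goal is only to multiply the Lai–Robbins constant by some $\theta<1$. For uniformly distributed means, the largest fraction of instances on which this is possible tends to
$$\theta+(1-\theta)e^{-1/(1-\theta)}$$
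as $K\to\infty$. A variant of Sat-UCB with an adaptive level approaches this value.

## 1 Introduction

An algorithm that learns efficiently on every bandit instance must have logarithmic regret (Lai & Robbins, 1985). A satisficing learner escapes this bound by accepting failure on some instances. Consider the ordinary regret of Sat-UCB (Michel et al., 2023) with satisfaction level $S$. It is logarithmic when no arm is above $S$ and bounded when exactly one is. When several arms are above $S$, the learner may settle for the wrong one, and the regret is nearly linear.

The middle case requires $S$ to fall between the two best means, so it is tempting to move $S$ towards the optimal mean during learning. Michel et al. note that this cannot give constant regret everywhere, and they ask what it could gain.

We answer this question by measuring the set of instances on which an algorithm beats the Lai–Robbins bound. For sublogarithmic regret, no algorithm improves on a fixed level chosen for the distribution of the means (Section 2). For savings by a constant factor, an adaptive level is strictly better, and we find the best possible gain for many arms with uniform means (Section 3). Section 4 extends the first result, up to an explicit error, to learners who are content with a near-optimal arm or with one of the best $m$ arms.

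### 1.1 Setting

There are $K\ge2$ arms. Arm $i$ gives independent Gaussian rewards with mean $\mu_i$ and variance 1. The vector $\mu$ is the *instance*. We write $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$. The arm chosen at step $t$ is $A_t$, and $n_i(T)$ counts the plays of arm $i$ in the first $T$ steps. The regret and the $S$-regret are
$$R_T(\mu)=\sum_i\Delta_i\,\mathbb E_\mu n_i(T),\qquad R_T^S(\mu)=\sum_i(S-\mu_i)_+\,\mathbb E_\mu n_i(T).$$
The second expression is the form of the $S$-regret that Michel et al. bound in their proofs. The Lai–Robbins constant is $C(\mu)=\sum_{i:\Delta_i>0}2/\Delta_i$.

Unless stated otherwise, the means are drawn independently from a continuous distribution function $F$. A *fraction of instances* is a probability $\Pr$ over this draw. Regret is always evaluated at a fixed instance. Algorithms may randomize and may know $F$.

Let $\hat\mu_i(t)$ be the empirical mean of arm $i$ before step $t$, and let
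$$\mathrm{UCB}_i(t)=\hat\mu_i(t)+\sqrt{2\log(1+t\log^2t)/n_i(t-1)}.$$
Sat-UCB is Algorithm 1 below with $V=\emptyset$. Theorems 2 and 3 of Michel et al. (2023) give
$$\sup_TR_T^S(\mu)<\infty\ \text{ if }\mu_*>S,\qquad \limsup_{T\to\infty}\frac{R_T(\mu)}{\log T}\le C(\mu)\ \text{ if }\mu_*\le S.\tag{1}$$

### 1.2 Related Work

Bounded regret given a value that separates the best arm from the others goes back to Lai & Robbins (1984), with finite-time bounds by Bubeck et al. (2013). Later work on satisficing sharpens the dependence on the gaps (Feng et al., 2025; Rouyer et al., 2026). These papers concern the size of the regret for a given level.

Agrawal et al. (1989), Graves & Lai (1997) and Lattimore & Munos (2014) study when a prescribed class of instances allows sublogarithmic regret. The obstruction they identify is a pair of instances sharing an arm that is optimal in only one of them. Lemma 1 below is this known argument. We use it to solve the extremal problem of how large such a class can be.

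In regular parametric estimation, superefficiency is confined to a null set (Le Cam, 1953). In bandits it can occur on a set of positive measure. Salomon et al. (2011) and Merlis & Mannor (2021) prove lower bounds under weakened forms of consistency. Our bounds assume no consistency, and we know of no earlier bounds on this measure.

Two of our proofs lead to selection problems on a Poisson process. The constant $1/e$ is familiar from stopping on the last success (Bruss, 2000), and the constants for the best $m$ arms from stopping on one of the last $m$ successes (Tamaki, 2010). Treating arms unequally in order to favor some instances appears, for worst-case regret, in Lattimore (2015).

## 2 Sublogarithmic Regret

### 2.1 A Change of Measure

**Lemma 1.** *If $\mu$ and $\mu'$ agree on a set $I$ of arms, then every algorithm satisfies*
$$\sum_{j\notin I}\mathbb E_\mu n_j(T)+\sum_{i\in I}\mathbb E_{\mu'}n_i(T)\ \ge\ \frac T2\exp\Big(-\frac12\sum_{j\notin I}(\mu_j-\mu_j')^2\,\mathbb E_\mu n_j(T)\Big).$$

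*Proof.* The exponent is minus the divergence $\mathrm{KL}$ between the laws of the first $T$ steps. The Bretagnolle–Huber inequality gives $\mathbb P_\mu(A_t\notin I)+\mathbb P_{\mu'}(A_t\in I)\ge e^{-\mathrm{KL}}/2$ for each $t\le T$ (Lattimore & Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). Sum over $t$. ∎

In particular, for such $\mu$ and $\mu'$,
$$\sum_{j\notin I}\mathbb E_\mu n_j(T)=o(\log T)\quad\Longrightarrow\quad\sum_{i\in I}\mathbb E_{\mu'}n_i(T)=T^{1-o(1)}.\tag{2}$$

### 2.2 The Exact Trade-off

For a given algorithm and $\kappa\in(0,1]$, define
$$\alpha=\Pr\big(R_T(\mu)=o(\log T)\big),\qquad\beta=\Pr\big(R_T(\mu)=T^{1-o(1)}\big),$$
$$J_\kappa=\kappa\alpha+(1-\kappa)(1-\beta).$$
Thus $J_\kappa$ is the mean score when sublogarithmic regret scores 1, nearly linear regret scores 0, and anything else scores $1-\kappa$.

**Theorem 1.** *Let $F$ be continuous, $\kappa\in(0,1]$ and $a=\frac{K-1}{K-1+\kappa}$. Choose $S$ with $F(S)=a$.*

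1. *Every algorithm has $J_\kappa\le a^{K-1}$. In particular, $\alpha\le(1-1/K)^{K-1}$.*
2. *Sat-UCB with level $S$ attains equality.*
3. *Suppose that $\kappa<1$ or $K\ge3$, and that an algorithm attains equality. Up to null sets, its regret is $o(\log T)$ precisely when exactly one arm exceeds $S$, and it is $T^{1-o(1)}$ whenever two or more do.*

The proof is in Appendix A. By part 3, an optimal algorithm has the same favorable instances as a learner with a fixed level, whether or not a level appears in its design.

**The price of constant regret.** As $\kappa$ ranges over $(0,1)$, the value $p=1-a$ ranges over $(0,1/K)$. Including the endpoint by continuity, we get for all $0<p\le1/K$
$$\alpha\ge\mathbb P(\mathrm{Bin}(K,p)=1)\quad\Longrightarrow\quad\beta\ge\mathbb P(\mathrm{Bin}(K,p)\ge2).$$
For large $K$, sublogarithmic regret on the maximal fraction, about $1/e$, forces nearly linear regret on a fraction of about $1-2/e$ or more.

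**Knowing the distribution.** The optimal level is a quantile of $F$. Estimating it from the rewards is no substitute for knowing it, even when only a shift is unknown.

**Proposition 1.** *Let $z$ be uniform on $[0,\ell]$ and hidden from the learner. Given $z$, let the means be i.i.d. uniform on $[z,z+1]$. Then every algorithm has $\alpha\le\frac1K+\frac1{(K+1)\ell}$.*

This is also proved in Appendix A. Always playing arm 1 gives $\alpha=1/K$, so the bound is sharp as $\ell\to\infty$.

## 3 Saving a Constant Factor

We now relax the goal. For $\theta\in[0,1)$ let
$$\alpha_\theta=\Pr\Big(\limsup_{T\to\infty}\frac{R_T(\mu)}{\log T}\le\theta\,C(\mu)\Big).$$

An algorithm with the guarantees (1) gains nothing from this relaxation. If two arms exceed $S$, its regret is nearly linear by (2). If $\mu_*<S$, the Lai–Robbins lower bound applies, because the alternative instances in its proof can be kept below $S$. Such an algorithm therefore has $\alpha_\theta\le(1-1/K)^{K-1}$ for every $\theta<1$.

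### 3.1 Algorithm Ref-Sat

Fix a set $V$ of *reference arms*. Define the index $x_j(t)$ to be $\mathrm{UCB}_j(t)$ for $j\in V$ and $\hat\mu_j(t)$ for $j\notin V$.

---
**Algorithm 1:** Ref-Sat (satisficing with reference arms)

**Input:** level $S$, set $V$. Play every arm once. At each later step $t$, apply the first applicable rule.

1. If $\max_jx_j(t)\ge S$, play an arm of largest index.
2. If $\max_j\mathrm{UCB}_j(t)\ge S$, play a uniformly random arm among those with $\mathrm{UCB}_j(t)\ge S$.
3. Play an arm of largest $\mathrm{UCB}_j(t)$.
---

An arm outside $V$ is exploited only if its empirical mean reaches the adaptive level
$$S_t=\max\Big\{S,\ \max_{j\in V}\mathrm{UCB}_j(t)\Big\}.$$
Maintaining this level costs logarithmic exploration of $V$. In return, the learner does not settle for an arm that some reference arm beats.

### 3.2 Bounds

**Proposition 2.** *Suppose that the means are distinct and differ from $S$. For Ref-Sat, $\limsup_TR_T(\mu)/\log T$ is at most*

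- *(a) $\sum_{j\in V:\Delta_j>0}2/\Delta_j$, if the best arm lies in $V$ and exceeds $S$;*
- *(b) $\sum_{j\in V}2\Delta_j/(S-\mu_j)^2$, if exactly one arm exceeds $S$;*
- *(c) $C(\mu)$, if no arm exceeds $S$.*

**Theorem 2.** *Let the means be i.i.d. uniform on $[0,1]$, and fix $\theta\in[0,1)$. Then*
$$\lim_{K\to\infty}\ \sup_{\text{algorithms}}\alpha_\theta\ =\ v(\theta):=\theta+(1-\theta)e^{-1/(1-\theta)}.$$
*The limit is unchanged if the supremum is restricted to Ref-Sat with $S=1-\frac1{(1-\theta)K}$ and a choice of $V$.*

**Discussion.** With many arms, the Lai–Robbins constant can be halved on about 56.8% of the instances and no more. Sat-UCB achieves about 36.8%, and running UCB on just under half of the arms achieves about 50%. A general algorithm can spread its exploration unevenly over the arms, in a way that depends on the whole instance. Theorem 2 shows that this is asymptotically no better than fixing one reference set in advance.

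### 3.3 Proofs

#### 3.3.1 Proof of Proposition 2

For $x<\mu_j<y$ and any rule for choosing arms, the following hold, with sums over $K<t\le T$:
$$\mathbb E\sum_t\mathbb 1\{\mathrm{UCB}_j(t)<x\}=O(1),\qquad \mathbb E\sum_t\mathbb 1\{A_t=j,\ \hat\mu_j(t)\notin(x,y)\}=O(1),\tag{3}$$
$$\mathbb E\sum_t\mathbb 1\{A_t=j,\ \mathrm{UCB}_j(t)\ge y\}\le\frac{(2+o(1))\log T}{(y-\mu_j)^2}.\tag{4}$$
The two bounds involving UCB are in Lemma 8.2 and the proof of Theorem 8.1 of Lattimore & Szepesvári (2020). The remaining one follows by summing Gaussian tails over the sample size.

(a) Choose $x<\mu_*$ larger than $S$ and than all other means. Except on $O(1)$ steps in expectation, $\mathrm{UCB}_*(t)\ge x$, so the arm played has index at least $x$. A suboptimal arm outside $V$ is therefore played $O(1)$ times in expectation, and (4) with $y=x$ applies to those in $V$. Let $x\uparrow\mu_*$.

(b) Plays of suboptimal arms under rule 1 are bounded by (3) and (4) with $y=S$. At every other step $\hat\mu_*(t)<S$. At such a step, either $\mathrm{UCB}_*(t)<S$, or the best arm is played with conditional probability at least $1/K$. By (3), the expected number of these steps is bounded.

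(c) The arm played always has UCB at least $\min\{S,\mathrm{UCB}_*(t)\}$. Apply (3) to the best arm and (4) to the others, with $x=y\uparrow\mu_*$. ∎

#### 3.3.2 Attaining the Limit in Theorem 2

In the rest of this section $K$ is large. Put $\omega=\log\log K$ and $L=\log(K/\omega^2)$. Call $[0,1-\omega^2/K]$ the *bulk*. Define $w(y)=\frac1{L(1-y)}$ on the bulk and $w(y)=0$ elsewhere. Then
$$\int_0^1w=1,\qquad\int_0^1w^2\le\frac K{\omega^2L^2}.\tag{5}$$

**Lemma 2.** *Fix $\lambda>0$, let $S=1-\lambda/K$, and let $V$ be deterministic with $|V|/K\to\vartheta$. The sums in Proposition 2(a) and (b), divided by $2KL$, both tend to $\vartheta$ in probability. In particular, $C(\mu)/(2KL)\to1$ in probability.*

*Proof.* With probability tending to one:

- $\mu_*\ge1-\omega/K$;
- at most $2\omega^2$ arms lie outside the bulk;
- all positive gaps $\Delta_j$ and all distances $|S-\mu_j|$ are at least $1/(\omega K)$.

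For the last item, note that the smallest positive gap is distributed as the minimum of $K$ uniform variables.

On this event, arms outside the bulk contribute $O(\omega^6K)=o(KL)$ to either sum. In the bulk, both $\Delta_j$ and $S-\mu_j$ equal $(1+O(1/\omega))(1-\mu_j)$. Each sum is therefore $(2+o(1))L\sum_{j\in V}w(\mu_j)+o(KL)$. By (5), $\sum_{j\in V}w(\mu_j)$ has mean $|V|$ and variance $o(K^2)$. ∎

Now take $\lambda=1/(1-\theta)$ and $|V|=\lfloor\vartheta K\rfloor$ with $0\le\vartheta<\theta$. By Lemma 2, all but a vanishing fraction of the instances in cases (a) and (b) count towards $\alpha_\theta$. The number of arms above $S$ is asymptotically Poisson with mean $\lambda$, and it is independent of the identity of the best arm. Hence
$$\liminf_{K\to\infty}\alpha_\theta\ \ge\ \vartheta(1-e^{-\lambda})+(1-\vartheta)\lambda e^{-\lambda}.$$
The right side tends to $v(\theta)$ as $\vartheta\uparrow\theta$. For $\theta=0$, take $V=\emptyset$ and use (b).

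#### 3.3.3 A Selection Game

For the converse we reduce to the following game. Points arrive as a Poisson process of rate 1 on $[0,\Lambda]$. They carry i.i.d. labels, independent of the arrival times. After seeing a point and its label, the player may *claim* it. The player must then announce a cost function $c\ge0$ on labels with mean at most $\theta$.

The next claim is allowed only once the costs of the subsequent points, including the point to be claimed, sum to at least 1. The player wins if the last point is claimed.

To bound the winning probability we need an inequality for i.i.d. sums.

**Lemma 3.** *Let $c_1,c_2,\dots$ be i.i.d. and nonnegative with mean at most $\theta<1$. Put $s_n=\mathbb P(c_1+\dots+c_n<1)$ and $s_0=1$. For $0<t\le1/(1-\theta)$,*
$$\sum_{n\ge1}\frac{t^n}{n!}\big(s_n-(1-\theta)s_{n-1}\big)\ge0.$$

*Proof.* Set $x=(1-\theta)t\le1$, $z_n=s_n/(1-\theta)^n$ and $b_n=\frac{x^n}{n!}-\frac{x^{n+1}}{(n+1)!}>0$. The sum equals
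$$\sum_{n\ge1}\frac{x^n}{n!}(z_n-z_{n-1})=\sum_{n\ge1}b_n(z_n-1).$$

Write $z_1=1+y$. Then
$$\mathbb E[c_1;\,c_1<1]\le\theta-(1-s_1)=(1-\theta)y,$$
so $y\ge0$. Markov's inequality on the event that $c_1,\dots,c_n$ are all below 1 gives $s_n\ge s_1^n-ns_1^{n-1}(1-\theta)y$. Equivalently,
$$z_n\ge(1+y)^{n-1}\big(1-(n-1)y\big).$$
Together with Bernoulli's inequality and $z_n\ge0$, this yields $1-z_n\le\min\{1,(n-1)^2y^2\}$.

The ratio $\frac{b_n}{b_1}=\frac{x^{n-1}}{n!}\cdot\frac{1-x/(n+1)}{1-x/2}$ is nondecreasing in $x$, so it is at most $r_n=2n/(n+1)!$. It thus suffices to prove
$$\Sigma:=\sum_{n\ge2}r_n\min\{1,(n-1)^2y^2\}\le y.$$
We have $r_2=2/3$, $r_3=1/4$ and $\sum_{n\ge k}r_n=2/k!$. Four cases cover all $y\ge0$.

- If $y\ge1$, then $\Sigma\le1\le y$.
- If $\frac12\le y\le1$, then $\Sigma-y\le\frac23y^2+\frac13-y=\frac13(2y-1)(y-1)\le0$.
- If $\frac1{10}\le y\le\frac12$, then $\Sigma-y\le\frac53y^2+\frac1{12}-y=\frac1{12}(10y-1)(2y-1)\le0$.
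- If $y\le\frac1{10}$, then $r_n(n-1)^2\le2/(n-2)!$ gives $\Sigma\le2ey^2\le y$. ∎

**Lemma 4.** *If $\Lambda\ge\lambda:=1/(1-\theta)$, no strategy wins with probability above $v(\theta)$.*

*Proof.* Let $u(t)=\theta+(1-\theta)e^{-\min\{t,\lambda\}}$, so that $u(t)=v(\theta)$ for $t\ge\lambda$. Let $\Gamma_d$ be the waiting time for $d$ arrivals, and put
$$h_t(d)=\mathbb E[u(t-\Gamma_d);\ \Gamma_d\le t],\qquad h_t(\infty)=0.$$
Given a cost function, let $D\ge1$ be the number of arrivals needed for the costs to reach 1. It is independent of the arrival times. We claim that for all $t>0$,
$$h_t(1)\le u(t),\qquad e^{-t}+\mathbb E\,h_t(D)\le u(t).\tag{6}$$

First let $t\le\lambda$, and let $N$ be Poisson with mean $t$. Since $u(r)=e^{-r}+\theta(1-e^{-r})$ for $r\le t$,
$$h_t(d)=\mathbb P(N=d)+\theta\,\mathbb P(N>d).$$
Hence $h_t(d)-h_t(d+1)=\mathbb P(N=d)\big(1-\frac t{\lambda(d+1)}\big)\ge0$, and so $h_t(d)\le h_t(0)=u(t)$. Using $\mathbb P(D>n)=s_n$ and Lemma 3, we also obtain
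$$\begin{aligned}u(t)-e^{-t}-\mathbb Eh_t(D)&=\sum_{n\ge1}\mathbb P(N=n)\big(\theta\,\mathbb P(D\ge n)-\mathbb P(D=n)\big)\\&=\sum_{n\ge1}\mathbb P(N=n)\big(s_n-(1-\theta)s_{n-1}\big)\ \ge\ 0.\end{aligned}$$

For $t>\lambda$, condition on the number $k$ of arrivals in the first $t-\lambda$ units of time. The conditional value of the expectation defining $h_t(d)$ is $v(\theta)$ if $k\ge d$, and $h_\lambda(d-k)\le v(\theta)$ otherwise. Thus for $d\ge1$,
$$h_t(d)\le e^{\lambda-t}h_\lambda(d)+(1-e^{\lambda-t})v(\theta),$$
and (6) follows from its case $t=\lambda$.

Now consider any history ending with an arrival, with time $t$ left. We show by induction on $k$ that the probability of winning with fewer than $k$ further arrivals is at most $u(t)$. This is trivial for $k=0$. By the induction hypothesis, passing yields at most $h_t(1)$, and claiming yields at most $e^{-t}+\mathbb Eh_t(D)$. So (6) completes the induction.

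Letting $k\to\infty$ and averaging over the first arrival, the winning probability is at most $h_\Lambda(1)\le v(\theta)$. ∎

#### 3.3.4 The Converse in Theorem 2

We generate a nearly uniform instance by raising bulk arms to the top one at a time. Low regret on an intermediate instance will act as a claim in the game.

Fix $\theta'\in(\theta,1)$ and $\varepsilon\in(0,1)$ with $\theta(1+\varepsilon)/(1-\varepsilon)^2\le\theta'$.

**Generating the instance.** Put $\delta=\omega/K$. Start with means $Y_1,\dots,Y_K$ that are i.i.d. uniform on $[0,1-\delta]$. Given these, attach to each arm $j$ an independent Poisson process of rate $w(Y_j)$ on $[0,\delta]$. If its first point occurs at time $r$, raise the mean of arm $j$ at that time to $1-\delta+r$. Each newly raised arm becomes the best arm. Let $\tilde\mu$ be the final instance.

The coordinates of $\tilde\mu$ are i.i.d. with density
$$\psi(y)=\frac{e^{-\delta w(y)}}{1-\delta}\quad(y\le1-\delta),\qquad\psi(1-\delta+r)=\frac1{1-\delta}\int_0^1we^{-rw}\quad(0<r\le\delta).$$
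By (5),
$$\int_0^1\big((1-\delta)\psi-1\big)^2\le\delta^2\!\int w^2+\delta\Big(\delta\!\int w^2\Big)^2\le\frac2{KL^2}.$$
Since $\int\psi=1$, it follows that $\chi^2:=\int(\psi-1)^2=o(1/K)$. The $\chi^2$-divergence of $\tilde\mu$ from the uniform law on $[0,1]^K$ is $(1+\chi^2)^K-1=o(1)$. Hence the total variation distance is $o(1)$ too.

Let $Z=\frac1K\sum_jw(Y_j)$. Given $Y$, the superposition of the $K$ processes is a Poisson process with $Z\omega$ expected points. Its points have i.i.d. labels, equal to $j$ with probability $\rho_j=w(Y_j)/(KZ)$.

By (5), $Z\to1$ in probability, and the probability that some label repeats is $O(K\delta^2\int w^2)=o(1)$. So with probability $1-o(1)$, we have $Z\ge1-\varepsilon$, some point arrives, and no label repeats.

**Turning an algorithm into a strategy.** Fix $K$ and an algorithm. Let $G$ be the set of instances with distinct means such that
$$\limsup_TR_T(\mu)/\log T\le\theta C(\mu)\quad\text{and}\quad C(\mu)\le2(1+\varepsilon)KL.$$
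For $\mu\in G$, the vector of ratios $\mathbb E_\mu n_j(T)/\log T$ over suboptimal arms $j$ is bounded. Let $(m_j(\mu))$ be its lexicographically smallest accumulation point as $T\to\infty$. This is a measurable choice, and $\sum_j\Delta_jm_j(\mu)\le\theta C(\mu)$.

Condition on $Y$ with $Z\ge1-\varepsilon$. The player claims a point if no label has repeated so far and the instance $\mu$ just after this point belongs to $G$. The announced costs are
$$c(j)=\tfrac12(1-\mu_j)^2m_j(\mu)$$
for arms not yet raised, and zero for the others. We check both rules of the game with parameter $\theta'$.

*The mean cost is at most $\theta'$.* At a claim $\mu_*\ge1-\delta$, so every arm in the bulk has $\Delta_j\ge(1-1/\omega)(1-\mu_j)$. Once $1/\omega\le\varepsilon$,
$$\sum_j\rho_jc(j)=\frac1{2KLZ}\sum_{j:\,\mu_j\in\text{bulk}}(1-\mu_j)m_j(\mu)\le\frac{\theta C(\mu)}{2KL(1-\varepsilon)^2}\le\theta'.$$

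*No claim comes too early.* Suppose that $\mu$ was claimed, and that $\mu'$ arises by raising a further nonempty set $J$ of arms with $\gamma:=\sum_{j\in J}c(j)<1$. Let $i$ be the best arm of $\mu$. Apply Lemma 1 with $I=\{i\}$ along a sequence of horizons that yields the values $m_j(\mu)$. Since $0\le\mu'_j-\mu_j\le1-\mu_j$,
$$\mathbb E_{\mu'}n_i(T)\ge\tfrac12T^{1-\gamma-o(1)}-O(\log T)$$
along this sequence. Arm $i$ is suboptimal in $\mu'$, so $\mu'\notin G$ and $\mu'$ is not claimed.

**Conclusion of the proof.** If some point arrives, no label repeats and $\tilde\mu\in G$, then the player wins. Lemma 4 with $\Lambda=Z\omega$ gives $\mathbb P(\tilde\mu\in G)\le v(\theta')+o(1)$ as $K\to\infty$. By the total variation bound and Lemma 2,
$$\alpha_\theta\le v(\theta')+o(1).$$
The error term does not depend on the algorithm. Let $K\to\infty$ and then $\theta'\downarrow\theta$. ∎

## 4 Relative Satisfaction Levels

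A level may also be defined by the instance itself. Let $\mu_{(m)}$ be the $m$-th largest mean, and put $\sigma(\mu)=\mu_{(m)}-\epsilon$ with $\epsilon\ge0$. This is the target of Chaudhuri & Kalyanakrishnan (2017). For $m=1$ it gives the lenient regret of Merlis & Mannor (2021) with hinge loss.

Call an arm *satisficing* if its mean is at least $\sigma(\mu)$. Define $\alpha^\sigma$ and $J^\sigma_\kappa$ as in Section 2, with $R_T^{\sigma(\mu)}(\mu)$ in place of $R_T(\mu)$. The learner can now explore several arms at no cost, which might help it to estimate the level. The next result shows that this helps little when satisficing arms are rare.

**Theorem 3.** *Let $F$ be continuous, $1\le m\le K$, $\epsilon\ge0$, $\kappa\in(0,1]$ and $\delta\in(0,1)$. Let $\eta$ be the probability that some satisficing arm has $F(\mu_i)\le1-\delta$. There is a fixed level $S$ such that the value $J_\kappa^\sigma$ of any algorithm exceeds that of Sat-UCB with level $S$ by at most $2\delta+\eta$.*

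**Corollary 1.** *As $K\to\infty$, the supremum of $\alpha^\sigma$ over all algorithms has the following limits, both attained by Sat-UCB with fixed levels.*

- *For fixed $m$, $\epsilon=0$ and any continuous $F$, the limit is $e^{-\lambda}\sum_{j=1}^m\lambda^j/j!$ with $\lambda=(m!)^{1/m}$.*
- *For $m=1$, uniform means on $[0,1]$ and $\epsilon=c/K$ with fixed $c\ge0$, the limit is $\exp(-e^{-c})$.*

The proofs are in Appendix B.

## 5 Conclusion

For Gaussian arms with i.i.d. atomless means, no algorithm improves on the way Sat-UCB trades instances of constant regret against instances of nearly linear regret. Adapting the level becomes useful once a share of the Lai–Robbins regret may be spent on maintaining it.

Theorem 2 concerns uniform means, with $T\to\infty$ taken before $K\to\infty$. Its proof relies on $C(\mu)$ being spread over many arms. We do not know the best value of $\alpha_\theta$ for $\theta>0$ and fixed $K$, or for distributions under which a few top arms dominate $C(\mu)$.

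## A Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.*

**Accepted arms.** Let $G$ be the set of instances with distinct means and regret $o(\log T)$. It is Borel because $R_T$ is continuous in $\mu$. For each $i$, take a $\sigma$-compact subset of $\{\mu\in G:i\text{ is best}\}$ with the same probability. Its projection $X_i$ onto coordinate $i$ is Borel. Call arm $i$ *accepted* in an instance if its mean belongs to $X_i$.

By (2), every instance with an accepted suboptimal arm has regret $T^{1-o(1)}$. In almost every instance of $G$, the best arm is therefore the only accepted arm. Let $b$ be the probability that some suboptimal arm is accepted, and $q$ the probability that no arm is. Then
$$\beta\ge b,\qquad\alpha\le1-b-q,\qquad J_\kappa\le1-b-\kappa q.\tag{7}$$

**Reduction to thresholds.** Write $\mu_j=F^{-1}(U_j)$ with $U_j$ i.i.d. uniform on $(0,1)$. The quantile function $F^{-1}$ is strictly increasing. Let
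$$H_j(x)=\Pr(U_j\le x,\ j\text{ is not accepted}),\qquad a_j=H_j(1).$$
Then $q=\prod_ja_j$. Conditioning on the best arm gives $1-b=\int_0^1\sum_i\prod_{j\ne i}H_j(x)\,dx$. Since $H_j(x)\le M_j(x):=\min\{x,a_j\}$,
$$1-b-\kappa q\le\Psi(a_1,\dots,a_K):=\int_0^1\sum_i\prod_{j\ne i}M_j(x)\,dx-\kappa\prod_ja_j.\tag{8}$$
On the diagonal, $\Psi(s,\dots,s)=Ks^{K-1}-(K-1+\kappa)s^K$. This has its unique maximum at $s=a$, with value $a^{K-1}$.

**The best thresholds are equal.** Take a maximizer of $\Psi$ on $[0,1]^K$. At most one of its coordinates is zero, since otherwise $\Psi=0$. Suppose that it is off the diagonal. Relabel the arms so that $a_1$ is smallest and $a_1<a_2$. Put
$$P=\prod_{j\ge3}M_j,\qquad Q=\sum_{i\ge3}\ \prod_{j\ge3,\,j\ne i}M_j.$$
Then $P(1)>0$, and the integrand in (8) is $(M_1+M_2)P+M_1M_2Q$. The right derivative of $\Psi(a_1+s,a_2-s,a_3,\dots)$ at $s=0$ is
$$\Psi'=\int_{a_1}^{a_2}(P+xQ)\,dx+(a_2-a_1)\int_{a_2}^1Q\,dx-\kappa(a_2-a_1)P(1).$$
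Each $M_j$ has slope at most 1, so $P(1)\le P(x)+\int_x^1Q$. Integrating this over $[a_1,a_2]$ gives
$$(a_2-a_1)P(1)\le\int_{a_1}^{a_2}\big(P+(x-a_1)Q\big)\,dx+(a_2-a_1)\int_{a_2}^1Q\,dx.$$
Consequently,
$$\Psi'\ge a_1\int_{a_1}^{a_2}Q\,dx+(1-\kappa)(a_2-a_1)P(1).\tag{9}$$
For $\kappa<1$ this is positive, a contradiction. This proves part 1 for $\kappa<1$, and the case $\kappa=1$ follows by continuity.

**Sat-UCB.** By (1), Sat-UCB has $\alpha\ge Ka^{K-1}(1-a)$ and $1-\beta\ge Ka^{K-1}(1-a)+a^K$. Thus $J_\kappa\ge\Psi(a,\dots,a)$, which proves part 2.

**Equality.** For $\kappa<1$ we have shown that $(a,\dots,a)$ is the only maximizer. The same holds for $\kappa=1$ and $K\ge3$. Indeed, (9) is then positive if $a_1>0$, while $a_1=0$ gives $\Psi\le1/K<1/e<a^{K-1}$.

Equality in part 1 therefore forces $a_j=a$ for all $j$, equality in (8), and $\alpha=1-b-q$. The functions $H_j$ are continuous and the $M_j$ are positive on $(0,1]$, so equality in (8) forces $H_j=M_j$. Up to null sets, an arm is then accepted exactly when its mean exceeds $S$. Part 3 follows from the first step. ∎

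*Proof of Proposition 1.* The construction of the sets $X_i$ does not use independence. Substituting $r=x-z$ for the position of the best mean $x$, we obtain
$$\alpha\le\frac1\ell\int_0^1\int_r^{\ell+r}\sum_i\mathbb 1\{x\in X_i\}\prod_{j\ne i}\big|[x-r,x]\setminus X_j\big|\,dx\,dr.$$
Cover $[r,\ell+r]$ by at most $\ell/r+1$ intervals $[y,y+r]$. For $x$ in such an interval,
$$\big|[x-r,x]\setminus X_j\big|\le W_j(x):=r-|X_j\cap[y,x]|.$$
The integrand is thus at most $-\frac d{dx}\prod_jW_j(x)$ almost everywhere, and its integral over the interval is at most $r^K$. Hence
$$\alpha\le\frac1\ell\int_0^1\Big(\frac\ell r+1\Big)r^K\,dr=\frac1K+\frac1{(K+1)\ell}.\qquad∎$$

## B Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.*

**Accepted sets.** For each nonempty set $I$ of arms, consider the instances with $R_T^{\sigma(\mu)}(\mu)=o(\log T)$ whose satisficing arms are exactly $I$. Take a $\sigma$-compact subset with the same probability, and let $X_I$ be its projection onto the coordinates in $I$. Call $I$ *accepted* if $(\mu_i)_{i\in I}\in X_I$. By (2), if an accepted set contains no satisficing arm, then $R_T^{\sigma(\mu)}(\mu)=T^{1-o(1)}$.

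**A stopping rule.** Again write $\mu_i=F^{-1}(U_i)$. Reveal the arms with $U_i>1-\delta$ in increasing order. Stop as soon as the revealed arms contain an accepted set. Let the payoff be 1 for stopping at a satisficing arm, 0 for stopping at another arm, and $1-\kappa$ for never stopping.

If we stop at a non-satisficing arm, the accepted set contains no satisficing arm, so the instance scores 0. If we never stop and all satisficing arms have $U_i>1-\delta$, the instance almost surely scores at most $1-\kappa$. Hence $J_\kappa^\sigma$ is at most the expected payoff plus $\eta$.

Stopping at $u$ pays 1 exactly when fewer than $m$ points $u'$ satisfy $F^{-1}(u')>F^{-1}(u)+\epsilon$. This depends only on later points. Given the points in $(1-\delta,1)$, their successive arm labels are distributed as the beginning of an independent uniform ordering of the arms. Conditioning on this ordering leaves a stopping rule that uses only the points.

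Now replace the points by a Poisson process of rate $K$ on $(1-\delta,1)$, and let the rule never stop after the $K$-th point. This changes the expected payoff by at most $\delta$, because the total variation distance between $\mathrm{Bin}(K,\delta)$ and the Poisson law with mean $K\delta$ is at most $\delta$ (Barbour & Hall, 1984).

**Thresholds are optimal.** In the Poisson process, the expected payoff for stopping at $u$ is a nondecreasing function $g(u)$ that does not depend on the past. Set $g(\infty)=1$. A rule with stopping point $\tau$ and $q=\mathbb P(\tau=\infty)$ has expected payoff $\mathbb Eg(\tau)-\kappa q$.

The rule never stops if $\tau>u$ and no point follows $u$. Therefore
$$\mathbb P(\tau>u)\le\min\{1,qe^{K(1-u)}\}.$$
In particular, $q=e^{-K(1-s)}$ for some $s\in[1-\delta,1]$. The rule that stops at the first point above $s$ has the same $q$ and attains this bound for every $u$. Its expected payoff
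$$p(s)=(1-\kappa)e^{-K(1-s)}+\int_s^1Ke^{-K(u-s)}g(u)\,du$$
is therefore at least as large.

Let $s^*$ maximize $p$ on $[1-\delta,1]$. We have $s^*<1$, because $\kappa>0$ and $g(u)\to1$ as $u\to1$. We have shown that every algorithm satisfies
$$J_\kappa^\sigma\le p(s^*)+\delta+\eta.\tag{10}$$

Finally, run Sat-UCB with $S=F^{-1}(s^*)$. By (1), it almost surely scores 1 if the lowest arm above $S$ is satisficing. It scores at least $1-\kappa$ if no arm is above $S$. The same Poisson approximation gives
$$J_\kappa^\sigma(\text{Sat-UCB})\ge p(s^*)-\delta.\tag{11}$$
Combining (10) and (11) proves the theorem. ∎

*Proof of Corollary 1.* Take $\kappa=1$ and $\delta=K^{-1/2}$, so that $\eta\to0$ in both cases. By (10) and (11), it remains to maximize $p$ in terms of $\lambda=K(1-s)\in[0,\sqrt K]$.

In the first case, $p=e^{-\lambda}\sum_{j=1}^m\lambda^j/j!$. Its derivative is $e^{-\lambda}(1-\lambda^m/m!)$, so the maximum is at $\lambda=(m!)^{1/m}$.

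In the second case, $g(u)=\exp(-(K(1-u)-c)_+)$. Thus $p=1-e^{-\lambda}$ for $\lambda\le c$, and $p=e^{-y}(1-e^{-c}+y)$ for $\lambda=c+y$ with $y\ge0$. The maximum is at $y=e^{-c}$ and equals $\exp(-e^{-c})$. ∎
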